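# What Infinite Depth Can Distinguish: Feature Learning Dynamics and the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under depth-$\mu$P, the internal features of residual blocks stop learning at large depth, while the residual stream keeps learning. We determine the cost of this collapse by asking which test inputs training can tell apart. We study unnormalized ResNets with two-layer blocks and branch multiplier $L^{-\alpha}$, trained by any fixed number of full-batch gradient steps on finitely many points of a sphere. Width tends to infinity before the depth $L$. Activations, learning rates and the loss may be chosen freely.

At $\alpha=1/2$, two test inputs can receive different limiting predictions *if and only if* the two-dimensional Weisfeiler–Leman test separates them on the labeled Gram matrix. At $\alpha=1$, they can *if and only if* no symmetry of the data relates them. Every intermediate exponent is strictly weaker than both, so distinguishing power is not monotone in $\alpha$.

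At infinite width and finite depth, inputs that the $k$-dimensional test cannot separate ($k\ge2$) receive predictions within $O(L^{-2(1-\alpha)\lceil k/2\rceil})$. This exponent is optimal, and the bound also holds for Transformers with single-head $\mu$P attention.

## 1. Introduction

Deep residual networks are stabilized by multiplying each branch by $L^{-\alpha}$, and the right exponent is disputed. Depth-$\mu$P takes $\alpha=1/2$, which keeps a Brownian term in the residual stream (Yang et al., 2024; Bordelon et al., 2024b). This property is called *feature diversity*. CompleteP takes $\alpha=1$, which keeps order-one updates inside each block (Bordelon et al., 2024a; Dey et al., 2025; Chizat, 2025). Both criteria concern the size of terms in the dynamics. Neither identifies what training can compute.

The Neural Feature Dynamics (NFD) analysis of Transformers (Anonymous, n.d.) sharpens the question. It finds that internal features reduce to their Gaussian parts at large depth, although the limit is not lazy. Since the learned residual stream feeds every block, longer training might compensate for the frozen internal weights. We determine exactly how far this compensation goes, as measured by the ability to distinguish inputs.

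*Table 1.* Distinguishing power of infinitely wide, infinitely deep ResNets under full-batch training on spherical data. Here 2-WL is the two-dimensional Weisfeiler–Leman test.

| Scaling | Brownian term | Internal learning | Two test inputs can be separated |
|---|---|---|---|
| $\alpha=1/2$ | Present | Suppressed | exactly when 2-WL separates them |
| $1/2<\alpha<1$ | Absent | Suppressed | only when 2-WL does, and not always then |
| $\alpha=1$ | Absent | Active | exactly when no symmetry relates them |

Our contributions, all at infinite width and for any fixed number of steps, are as follows:

- **A sharp ceiling.** For $\alpha<1$, neither residual-stream learning nor attention takes the infinite-depth limit beyond 2-WL. We find the optimal rate at which depth suppresses each higher level (Section 3).
- **Exact characterizations at both endpoints.** In the setting of Table 1, gradient descent at $\alpha=1/2$ can be made to run the 2-WL refinement, with no update to any internal weight $U_\ell$. At $\alpha=1$, one step can break every tie that symmetry does not force (Section 4).
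- **A provable benefit of feature diversity.** There are 28 training points in $\mathbb R^7$ on which depth-$\mu$P tells a triangle from a square, and no intermediate exponent does (Section 4).

## 2. Warm-Up: Feature Dynamics at Every Training Step

### 2.1. Data, model and training

A *dataset* is a finite set $I$ of tokens, partitioned into sequences, with inputs $\xi_i\in\mathbb R^d$ and Gram matrix $K_{ij}=\langle\xi_i,\xi_j\rangle$. The union of the training sequences is $J$, and each $j\in J$ has a label $y_j$. The other tokens are *test tokens*. A mask $M\in\{0,1\}^{I\times I}$ has unit diagonal and links only tokens of the same sequence.

For $\alpha\in[1/2,1]$, put $\beta=L^{-\alpha}$ and $\varepsilon=L^{\alpha-1}$. The network of width $N$ is
$$h_{0,i}=E\xi_i,\qquad h_{\ell,i}=h_{\ell-1,i}+\beta W_\ell o_{\ell,i},\qquad f_i=\langle v,h_{L,i}\rangle/N. \tag{1}$$
Each of its $L$ sublayers has one of two types.

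- **MLP:** $x_i=U_\ell h_{\ell-1,i}$ and $o_i=\phi(x_i)$.
- **Attention:** $x^c_i=U^c_\ell h_{\ell-1,i}$ for $c=1,2,3$ (query, key, value), and $o_i=\sum_ja_{ij}x^3_j$. The stochastic matrix $a$ has entries $a_{ij}\propto M_{ij}\exp(\langle x^1_i,x^2_j\rangle/N)$.

Hidden matrices start with independent $\mathcal N(0,1/N)$ entries, and $E,v$ with independent $\mathcal N(0,1)$ entries. Step $t$ is a gradient step on $\sum_{j\in J}\mathcal L^t(f_j,y_j)$. Its size is $\eta L^{2\alpha-1}$ for hidden matrices and $\eta N$ for $E$ and $v$.

A *recipe* fixes the following, independently of $L$:

- a number of steps $T$, and losses $\mathcal L^t$ with Lipschitz derivative in $f$;
- finitely many smooth activations, with bounded derivatives of each positive order;
- finitely many rates $\eta\ge0$;
- optionally, a constant coordinate appended to all inputs (an embedding bias).

For every $L$, the recipe assigns a type and an activation to each sublayer, and a rate to each weight matrix and step. We suppress the indices on $\eta$ and $\phi$. Constants $C$ may depend on the dataset and the recipe, but not on $L$, $\ell$ or $\alpha$.

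### 2.2. Mean-field dynamics

Let $g_\ell$ be $N$ times the gradient of the objective in $h_\ell$. Put $z_\ell=W_\ell^\top g_\ell$ and $\chi_j=\partial_f\mathcal L(f_j,y_j)$. Backward variables live on $J$ and are extended by zero.

From now on, features denote their coordinate limits as $N\to\infty$, which are random vectors in $\mathbb R^I$. Superscripts $t,s$ denote steps. Define
$$H^{ts}=\mathbb E\,h^th^{s\top},\quad G^{ts}=\mathbb E\,g^tg^{s\top},\quad \Phi^{ts}=\mathbb E\,o^to^{s\top},\quad \Delta^{c,ts}=\mathbb E\,\delta x^{c,t}\delta x^{c,s\top}.$$
An MLP has one channel, with $\delta x=\phi'(x)\odot z$. Attention has logits $\mathbb E\,x^1_ix^2_j$ and
$$\delta x^1=\Gamma x^2,\quad \delta x^2=\Gamma^\top x^1,\quad \delta x^3=a^\top z,\qquad \Gamma_{ij}=a_{ij}\,\mathbb E[z_i(x^3_j-o_i)].$$

**Proposition 2.1.** *As $N\to\infty$, predictions converge almost surely to $f^t=\mathbb E[v^th^t_L]$. The residual streams satisfy*
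$$h^t_\ell=h^t_{\ell-1}+\beta\tilde h^t_\ell+\frac1L\sum_{s<t}R^{ts}_\ell g^s_\ell,\qquad g^t_{\ell-1}=g^t_\ell+\beta\sum_c\tilde g^{c,t}_\ell+\frac1L\sum_{s\le t}Q^{ts}_\ell h^s_{\ell-1}. \tag{2}$$
*Inside sublayer $\ell$,*
$$x^{c,t}=u^{c,t}+\varepsilon\sum_{s<t}A^{c,ts}\delta x^{c,s},\qquad z^t=w^t+\varepsilon\sum_{s\le t}B^{ts}o^s. \tag{3}$$
*The coefficient matrices, with columns outside $J$ set to zero, are*
$$A^{c,ts}=-\eta H^{ts}_{\ell-1}+\frac1\varepsilon\frac{\partial h^t_{\ell-1}}{\partial\tilde g^{c,s}_\ell},\qquad B^{ts}=-\eta1_{s<t}G^{ts}_\ell+\frac1\varepsilon\frac{\partial g^t_\ell}{\partial\tilde h^s_\ell},$$
$$R^{ts}=-\eta\Phi^{ts}+\frac1\varepsilon\mathbb E\frac{\partial o^t}{\partial w^s},\qquad Q^{ts}=\sum_c\Big(-\eta1_{s<t}\Delta^{c,ts}+\frac1\varepsilon\mathbb E\frac{\partial\,\delta x^{c,t}}{\partial u^{c,s}}\Big).$$
*The families $u^c_\ell,w_\ell,\tilde h_\ell,\tilde g^c_\ell$ are independent centered Gaussians, with covariances $H_{\ell-1},G_\ell,\Phi_\ell,\Delta^c_\ell$. With further independent variables $\tilde h_0\sim\mathcal N(0,K)$ and $v^0\sim\mathcal N(0,1)$, the boundary values are*
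$$h^t_0=\tilde h_0-\sum_{s<t}\eta Kg^s_0,\qquad v^t=v^0-\sum_{s<t}\eta\chi^{s\top}h^s_L,\qquad g^t_L=\chi^tv^t.$$

In each coefficient matrix, the first term is NFD's learning term and the derivative is its interaction term. We keep the interaction through all sublayers, as in Bordelon et al. (2024a), and use none of the NFD paper's propositions.

**Proposition 2.2.** *All these matrices are bounded by $C$. So are the coefficients of $h^t_\ell$ and $g^t_\ell$ on the Gaussian sources $\tilde h_0$, $v^0\mathbf 1$, $\beta\tilde h^s_m$ and $\beta\tilde g^{c,s}_m$.*

Both propositions are proved in Appendix A.

## 3. A Weisfeiler–Leman Ceiling in Deep Transformers

For a tuple $\bar\imath$ of tokens, let $V(\bar\imath)$ consist of $J$ and the sequences that meet $\bar\imath$. These are the tokens that can influence the tuple.

**Definition 3.1.** A *$k$-equivalence* is a relation $\sim$ between tuples of equal length at most $k+1$, with three properties.

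- **(E1)** It is preserved when the same entries are selected, permuted or repeated in both tuples.
- **(E2)** Related tuples agree on $K$, on $M$, on equalities between entries, on membership in $J$, and on labels.
- **(E3)** If $\bar\imath\sim\bar\imath'$ have length at most $k$, some bijection $\tau:V(\bar\imath)\to V(\bar\imath')$ satisfies $(\bar\imath,j)\sim(\bar\imath',\tau j)$ for all $j$.

Write $i\equiv_ki'$ if some $k$-equivalence relates $i$ and $i'$.

This is the bijective-game form of the $k$-dimensional Weisfeiler–Leman test (Cai et al., 1992; Hella, 1996), with counting restricted to $V$. Level one compares distributions of inner products, recursively. Level two also counts triangles.

**Theorem 3.2 (Ceiling).** *Let $k\ge2$ and $i\equiv_ki'$. For every recipe, every $L$ and every $\alpha\in[1/2,1]$,*
$$|f^T_i-f^T_{i'}|\le C_k\,L^{-2(1-\alpha)\lceil k/2\rceil}.$$
*If the network has only attention sublayers, the difference is zero.*

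Gaussian internal features are described by their pairwise covariances, and composing covariances across sublayers needs only three token indices at once. Each factor $\varepsilon$ in (3) brings in one more index, and odd powers cancel. Appendix B makes this count rigorous.

**Theorem 3.3 (Sharpness).** *For every $k\ge2$, there are a dataset, test tokens $i\equiv_ki'$ and a one-step recipe such that*
$$|f^1_i-f^1_{i'}|\ge c\,L^{-2(1-\alpha)\lceil k/2\rceil}$$
*for all $L$ and $\alpha$, with $c>0$.*

The proof is in Appendix D.3.

## 4. Scaling Tradeoffs Revealed by Distinguishing Power

A *point dataset* has one token per sequence, distinct inputs of a common norm, and $|J|\ge2$. On such data attention is an MLP with $\phi(x)=x$, so (1) is a ResNet with two-layer blocks. Two test tokens are *$\alpha$-separable* if some recipe gives
$$\limsup_{L\to\infty}|f^T_i-f^T_{i'}|>0.$$

**Theorem 4.1 (Main theorem).** *Let $i,i'$ be test tokens of a point dataset.*

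**(a)** *They are $\tfrac12$-separable if and only if $i\not\equiv_2i'$.*

**(b)** *They are $1$-separable if and only if no orthogonal map preserves the labeled training set and sends $\xi_i$ to $\xi_{i'}$. One step suffices.*

**(c)** *Let $1/2<\alpha<1$. If they are $\alpha$-separable, then $i\not\equiv_2i'$. The converse holds when the training inputs are linearly independent. It fails on a dataset with 28 training points in $\mathbb R^7$.*

The "only if" statements in (a) and (c) follow from Theorem 3.2. Their converses are proved in Appendix C, part (b) in Appendix D.2, and the counterexample in Appendix E.

### 4.1. What internal learning adds

The datasets in Theorem 3.3 are point datasets. Hence $\alpha=1$ separates strictly more pairs than $\alpha=1/2$, and it exceeds every fixed level of the hierarchy. No number of steps recovers these distinctions in the depth-$\mu$P limit.

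### 4.2. What feature diversity adds

Without the Brownian term, the limiting residual stream stays in the span of the embedded inputs and the readout. That space can be too small to store a relation between tokens. The Brownian term makes distinct tokens linearly independent. Each training token then supplies its own direction, and the stream can store a full row of a matrix. Our construction needs the Brownian term only for this purpose.

## 5. Conclusion

The two exponents advocated in the literature have exact and different distinguishing powers, and both exceed every exponent between them.

These results concern what some recipe can do. The recipe in Theorem 4.1(a) is engineered: it uses several trigonometric activations, a linear loss and exponentially many steps. We do not claim that a standard recipe attains the ceiling. Mini-batches are covered only by recording batch membership in the labels, which refines the equivalences. Finite width, horizons growing with $L$, normalization and coordinatewise optimizers are not treated. An exact description for $1/2<\alpha<1$ on dependent inputs remains open.

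## A. Mean-Field Equations and Uniform Bounds

### A.1. Proof of Proposition 2.1

We use the Master Theorem of Yang and Hu (2021, Theorem 7.4). Consider a finite program that starts from i.i.d. Gaussian vectors. It may apply matrices with i.i.d. $\mathcal N(0,1/N)$ entries, their transposes, coordinatewise pseudo-Lipschitz maps and coordinate averages. Then each vector $x$ has a limit variable $Z^x$, averages converge almost surely to expectations, and
$$Z^{Wx}=\hat Z^{Wx}+\sum_yZ^y\,\mathbb E\big[\partial Z^x/\partial\hat Z^{W^\top y}\big].$$
The sum runs over earlier products $W^\top y$, and derivatives treat limiting scalars as constants. The $\hat Z^{Wx}$ are centered Gaussians with covariances $\mathbb EZ^xZ^{x'}$. Families for different matrices are independent of each other and of the initial vectors, with $W$ and $W^\top$ counted as different.

At finite width, backpropagation gives $g_{\ell-1}=g_\ell+\beta\sum_cU^{c\top}_\ell\delta x^c$. The increments of $W_\ell$, $U^c_\ell$, $E$ and $v$ are respectively
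$$-\frac{\eta\varepsilon}N\sum_jg_{\ell,j}o_j^\top,\qquad-\frac{\eta\varepsilon}N\sum_j\delta x^c_jh_{\ell-1,j}^\top,\qquad-\eta\sum_jg_{0,j}\xi_j^\top,\qquad-\eta\sum_j\chi_jh_{L,j}.$$
Writing each weight as its initial value plus these increments gives a program of the required form. The variables $u,w,\tilde h,\tilde g$ are the $\hat Z$ variables of $U,W^\top,W,U^\top$. Since $\beta\varepsilon=1/L$, the stated equations follow. ∎

### A.2. Proof of Proposition 2.2

By (2), each stream variable $X$ is a linear combination of the sources with deterministic matrix coefficients. Let $[X]$ be the largest norm of these coefficients. Since $\beta\le\varepsilon$, the interaction terms in $A$ and $B$ are at most $[h^t_{\ell-1}]$ and $[g^t_\ell]$. Also $\beta^2\le1/L$.

We induct over the passes: forward $0$, backward $0$, forward $1$, and so on. By (3), internal variables of earlier passes, and their derivatives, are bounded by polynomials in Gaussians of bounded variance.

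**Forward pass $t$.** Put $n_\ell=1+[h^t_\ell]^2+\mathbb E|h^t_\ell|^2$, so $n_0\le C$. For $s<t$ we have $|A^{c,ts}|^2\le Cn_{\ell-1}$. Since $\phi$ is Lipschitz and $a$ is stochastic, $\mathbb E|o^t|^2\le Cn_{\ell-1}$.

The matrix $\varepsilon^{-1}\partial o^t/\partial w^s$ equals $\sum_{s'<t}A^{ts'}\partial\,\delta x^{s'}/\partial w^s$ multiplied on the left by a bounded matrix. That matrix is $\operatorname{diag}\phi'(x^t)$ for an MLP, and $a^t$ for attention, where the value channel is used. Hence $|R^{ts}_\ell|^2\le Cn_{\ell-1}$.

The $\tilde h^t_m$ are independent across $m$, so summing (2) gives $n_\ell\le C+\frac CL\sum_{m<\ell}n_m$. Grönwall's inequality bounds $n_\ell$, and therefore $f^t$ and $\chi^t$.

**Backward pass $t$.** Put $n_\ell=1+[g^t_\ell]^2+\mathbb E|g^t_\ell|^2$, so $n_L\le C$. Then $|B^{ts}|^2$, $\mathbb E|z^t|^2$, $|\Gamma^t|^2$ and $\mathbb E|\delta x^{c,t}|^2$ are at most $Cn_\ell$.

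For an MLP,
$$\frac{\partial\,\delta x^t_i}{\partial u^s_j}=\phi''(x^t_i)z^t_i\frac{\partial x^t_i}{\partial u^s_j}+\phi'(x^t_i)\frac{\partial z^t_i}{\partial u^s_j}.$$
By (3), this is within $C\varepsilon\sqrt{n_\ell}$ in $L^1$ of $\phi''(u^t_i)w^t_i1_{(s,j)=(t,i)}$. That term has mean zero, because $u$ and $w$ are independent.

For attention, the three derivatives are $\Gamma\,\partial x^2/\partial u^1$, $\Gamma^\top\partial x^1/\partial u^2$ and $a^\top\partial z/\partial u^3$. Each is at most $C\varepsilon\sqrt{n_\ell}$ by (3).

In both cases $|Q^{ts}_\ell|^2\le Cn_\ell$. Thus $n_\ell\le C+\frac CL\sum_{m>\ell}n_m$, and Grönwall's inequality closes the induction. ∎

## B. Proof of the Ceiling

### B.1. Defects

Fix a $k$-equivalence. For an array $F$ with at most $k+1$ token indices, define its *defect*
$$D(F)=\max_{\bar\imath\sim\bar\imath'}|F(\bar\imath)-F(\bar\imath')|.$$
This is a seminorm. It vanishes on $K$, $M$ and the identity, and it obeys three rules.

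1. Re-indexing does not increase it, by (E1).
2. An entrywise Lipschitz function of several arrays has defect at most $C$ times the sum of their defects.
3. Summing the last index over $V$ of the other indices multiplies it by at most $|I|$, by (E3). The same holds for sums over $J$, by (E2).

Call a matrix $X$ *local* if $X_{ij}=0$ for $j\notin V(i)$. Products of local matrices are local. The matrices $A,B,R,Q,a,a^\top,\Gamma,\Gamma^\top$ and all stream coefficients are local. For $k\ge2$, the rules give
$$D(XY)+D(YX^\top)\le C\big(D(X)+D(Y)\big) \tag{4}$$
whenever $X,Y$ are bounded and $X$ is local.

### B.2. One sublayer

**Lemma B.1.** *Let $Z$ be one of $\Phi^{ts},\Delta^{c,ts},R^{ts},Q^{ts}$ in a given sublayer. Let $D_0$ be the largest defect among the matrices $H,G,A,B$ that enter its definition. For an MLP and $k\ge1$,*
$$D(Z)\le C\big(D_0+\varepsilon^{2\lceil k/2\rceil}\big).$$
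*For attention and $k\ge2$, we have $D(Z)\le CD_0$.*

*Proof.* Consider an MLP. Freeze $H,G,A,B$, and replace $\varepsilon$ by a variable $e\in[-1,1]$ in (3) and in the formulas for $R,Q$.

The substitution $(e,w)\mapsto(-e,-w)$ fixes $x,o$, negates $z,\delta x$, and preserves the Gaussian law. So $\Phi,\Delta$ are even in $e$, while $\mathbb E\,\partial o/\partial w$ and $\mathbb E\,\partial\,\delta x/\partial u$ are odd. Hence $Z(e)$ is smooth and even. Its derivatives are bounded by Proposition 2.2. It follows that $Z(\varepsilon)$ is within $C\varepsilon^{2\lceil k/2\rceil}$ of its Taylor polynomial of degree $k-1$.

The coefficient of $e^p$ in $o^t_i$ or $\delta x^t_i$ is a finite sum of terms
$$\sum_{j_1,\dots,j_p\in J}\Pi(i,j_1,\dots,j_p).$$
Here $\Pi$ is a monomial in entries of $A,B$, the variables $w^s_j$ and the variables $\phi^{(b)}(u^s_j)$, all indexed within $(i,j_1,\dots,j_p)$. This follows by induction from (3). Every new summation index comes with one factor $e$, and products add both the degrees and the numbers of indices.

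Thus the coefficient of $e^p$ in $\Phi_{ij}$ or $\Delta_{ij}$ involves $p+2$ indices. The interaction terms of $R_{ij}$ and $Q_{ij}$ use the coefficient of $e^{p+1}$, which also involves $p+2$ indices. Differentiation sets one of these equal to $j$. If that index is $i$, the result is a function of $i$ times $1_{i=j}$.

Each expected monomial is a Lipschitz function of the entries of $H,G,A,B$ on its tuple. For the covariances, this follows from the interpolation identity
$$\frac{d}{d\theta}\,\mathbb E_{\mathcal N(0,\Sigma_\theta)}F=\frac12\sum_{a,b}\dot\Sigma_{ab}\,\mathbb E\,\partial_a\partial_bF,$$
which also holds for singular $\Sigma_\theta$. For $p\le k-1$ there are at most $k+1$ indices. The three rules therefore bound the defect of each Taylor coefficient by $CD_0$.

For attention, all internal variables are linear in $(u,w)$. Their coefficients are polynomials in $\varepsilon$ and the local matrices $A,B,a,a^\top,\Gamma,\Gamma^\top$. The interaction terms are such polynomials too, because the derivatives computed in Appendix A.2 contain a factor $\varepsilon$. The matrices $a$ and $\Gamma$ arise from covariances by entrywise operations and sums within a sequence. The softmax denominators are bounded below. Applying (4) in order of computation gives the claim. ∎

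### B.3. Proof of Theorem 3.2

Put $\omega=\varepsilon^{2\lceil k/2\rceil}$, or $\omega=0$ if there are no MLP sublayers. We show, pass by pass, that every matrix has defect at most $C\omega$.

In forward pass $t$, let $d_\ell$ be the largest defect among the coefficients of $h^t_\ell$ and the matrices $H^{ts}_\ell$ with $s\le t$. The boundary formula gives $d_0\le C\omega$. The matrices $A^{c,ts}_\ell$ have defect at most $Cd_{\ell-1}$. By Lemma B.1, $\Phi^{ts}_\ell$ and $R^{ts}_\ell$ have defect at most $C(d_{\ell-1}+\omega)$.

Each $R^{ts}_m$ enters the coefficients of $h^t_\ell$ with weight $1/L$. A covariance of stream variables is a sum of terms $X\Sigma Y^\top$, where $X,Y$ are coefficients and $\Sigma$ is a covariance of sources. Two terms come from the boundary, with $\Sigma=K$ and $\Sigma=\mathbf1\mathbf1^\top$. The other $O(L)$ terms carry weight $\beta^2\le1/L$. Sources of the current pass occur only for $m\le\ell$. So (4) gives
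$$d_\ell\le C\omega+\frac CL\sum_{m<\ell}d_m,$$
and hence $d_\ell\le C\omega$.

The boundary formulas now give the same bound for $f^t$, for $\chi^t$, and for the coefficients and covariances of $g^t_L$. The backward pass is the same argument with $(g,G,B,\Delta,Q)$ in place of $(h,H,A,\Phi,R)$, and with sums over $m>\ell$. Thus $D(f^T)\le C\omega$. ∎

## C. Attaining the Ceiling

Let $i\not\equiv_2i'$ be test tokens of a point dataset. Assume that $\alpha=1/2$, or that $\alpha<1$ and the training inputs are linearly independent. Use the loss $\psi(y)f$, with $\psi$ positive and injective on the labels. Then $\chi_j=\psi(y_j)$ at every step. Freeze $E$, $v$ and every $U_\ell$.

### C.1. Lifting the inputs

For Hilbert-space vectors $x,y$, write $\kappa_\phi(x,y)=\mathbb E\,\phi(u_x)\phi(u_y)$, where $(u_x,u_y)$ is centered Gaussian with their Gram matrix as covariance. Then
$$\kappa_{\sin+\cos}=e^{-|x-y|^2/2},\qquad \kappa_{\cos(\omega\,\cdot)}\pm\kappa_{\sin(\omega\,\cdot)}=e^{-\omega^2|x\mp y|^2/2}. \tag{5}$$

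Freeze the first half of the network and give it the activation $\sin+\cos$. Its output does not change during training, and its Gram matrix converges to some $H^*$.

If $\alpha>1/2$, then $H^*=K$. If $\alpha=1/2$, the recursion for $H$ is an Euler scheme. Norms remain equal, and each squared distance $\zeta$ solves $\dot\zeta=2(1-e^{-\zeta/2})$. Moreover $H^*-K$ is an integral of Gaussian kernel matrices of distinct points, so it is positive definite.

Choose vectors $(b_l)_{l\in I}$ with Gram matrix $H^*$, and a unit vector $v$ orthogonal to them. In both cases:

- the $b_l$ are distinct and have a common norm;
- the distance $|b_l-b_j|$ determines $K_{lj}$;
- the vectors $(b_j)_{j\in J}$ are linearly independent.

### C.2. Reduction to a kernel flow

A *kernel flow* has finitely many depth segments of unit length. On each segment, and for each step $s$, it has a kernel
$$\kappa^s(x,y)=F(|x-y|^2)+\tilde F(|x+y|^2),$$
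with $F,\tilde F$ smooth and compactly supported. Its equations are
$$\dot h^t_l=\sum_{s<t}\sum_{j\in J}\kappa^s(h^t_l,h^s_j)\,g^s_j,\qquad-\dot g^t_l=\sum_{s<t}\sum_{j\in J}\langle g^t_l,g^s_j\rangle\nabla_1\kappa^s(h^t_l,h^s_j). \tag{6}$$
The boundary values are $h^t_l=b_l$ at the start and $g^t_l=\chi_lv$ at the end. The system is solved uniquely pass by pass. Its output is $\langle h^T_l,v\rangle$ at the end.

**Lemma C.1.** *If a kernel flow gives $i$ and $i'$ different outputs, they are $\alpha$-separable.*

*Proof.* On bounded intervals, polynomials in $e^{-\zeta/2}$ are dense in $C^2$. By (5) and continuous dependence, we may replace each kernel by a finite sum $\sum_ac^s_a\kappa_{\phi_a}$, where the $\phi_a$ are sines and cosines, and keep the outputs different.

These kernels are analytic and bounded, with bounded gradients. So (6) has a solution for every coefficient vector $c$, and the outputs are real-analytic in $c$. Their difference is not identically zero. We may therefore take all coefficients negative.

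Divide the second half of the network into the segments. Within each, cycle through the activations $\rho\phi_a$, where $\rho$ is small. Train $W_\ell$ at step $s$ with the positive rate $\eta=-\nu c^s_a/\rho^2$. Here $1/\nu$ is the limiting fraction of all sublayers assigned to one activation in one segment.

Fix $\rho$ and regard stream variables as vectors in $L^2$. Expanding (3) to first order gives the following, with $A^{tt}=0$:
$$\sum_s(R^{ts}g^s)_l=\sum_{s<t,\,j}\big[-\eta\kappa_\phi+A^{ts}_{lj}\kappa_{\phi'}\big](h^t_l,h^s_j)\,g^s_j+O_\rho(\varepsilon),$$
$$\sum_s(Q^{ts}h^s)_l=\sum_{s\le t,\,j}\nabla_1\big[B^{ts}_{lj}\kappa_\phi+A^{ts}_{lj}G^{ts}_{lj}\kappa_{\phi'}\big](h^t_l,h^s_j)+O_\rho(\varepsilon).$$
Here $\nabla_1\kappa_\phi(x,y)=\mathbb E[\phi''(u_x)\phi(u_y)]\,x+\kappa_{\phi'}(x,y)\,y$. The expansions hold coefficient by coefficient, so they also give the entries of $R$ and $Q$.

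The factor $\rho^{-2}$ in $\eta$ always multiplies $\kappa_\phi=\rho^2\kappa_{\phi_a}$. Thus, for $L\ge L_0(\rho)$, the estimates on $R,Q,o,\delta x$ in Appendix A.2 hold with constants independent of $\rho$. So do the resulting bounds on the streams and their coefficients.

The interaction parts of $A$ and $B$ therefore contribute $O(\rho^2)$ to the drifts. The accumulated Gaussian increments have norm $O(\rho)$. Features move by $o(1)$ over one cycle of activations, so the remaining terms average to the right sides of (6).

The streams thus satisfy the integral form of (6) up to $O(\rho)+o(1)$. Grönwall's inequality, applied pass by pass, gives the same error for the outputs. Take $\rho$ small. ∎

### C.3. Programming the flow

Let $T=2^{|I||J|+2}$. Every feature $h^t_l$ will stay in a small ball around $b_l$. We choose the balls so that the distance between two features still determines the corresponding entry of $K$.

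**The last segment.** Only its step-$0$ kernel is nonzero. It equals $\lambda\langle x,y\rangle$ when $x,y$ lie in the same ball, and zero when they lie in different balls. This is an admissible kernel: cut off $\lambda|x+y|^2/4$ and $-\lambda|x-y|^2/4$ near their values at $x=y=b_l$, which no other pair attains. Take $\lambda>0$ small.

At step $0$, we have $h^0_l=b_l$ and $g^0_j=\chi_jv$ everywhere. At each later step, this segment leaves test tokens fixed. By (6), it sends backward the vectors
$$r_j=\chi_jv+\lambda\chi_j^2b_j,\qquad j\in J.$$
They are linearly independent, so their Gram matrix $S$ is invertible. The entry $S_{jj}$ determines $y_j$.

Every other kernel will be locally constant at all arguments that occur. Hence $g^t_j=r_j$ throughout the earlier segments, for all $t\ge1$.

**The earlier segments.** Let $\mathcal T_m$ be the set of positive multiples of $2^m$ up to $T$. After $m$ segments, we maintain two configurations $X^m,Y^m$ with
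$$h^t=X^m\quad(t\in\mathcal T_{m+1}),\qquad h^t=Y^m\quad(t\in\mathcal T_m\setminus\mathcal T_{m+1}).$$
Initially $X^0=Y^0=b$. Let $\mathcal A_m$ be the space of $I\times J$ matrices whose $(l,j)$ entry is a function of $|X^m_l-Y^m_j|$.

In segment $m+1$, use nonzero kernels only at steps $s\in\mathcal T_m\setminus\mathcal T_{m+1}$. Finitely many squared distances occur at the entrance of the segment, over all pairs of tokens and steps. Fix disjoint bump functions, each equal to one near one of these values.

Given $Z^s\in\mathcal A_m$, a combination of the bumps gives a radial kernel with $\kappa^s(X^m_l,Y^m_j)=Z^s_{lj}$. If the $Z^s$ are small, all distances stay where the bumps are constant. For $t\in\mathcal T_{m+1}$, the output of the segment is then exactly
$$X^m_l+\sum_{j\in J}\Big(\sum_{s<t}Z^s\Big)_{lj}r_j.$$

There is one available step $s$ before the first element of $\mathcal T_{m+1}$, and one between any two consecutive elements. The partial sums can therefore be any small sequence in $\mathcal A_m$. In particular, for any small $Z,Z'\in\mathcal A_m$ we can arrange
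$$X^{m+1}=X^m+Zr,\qquad Y^{m+1}=X^m+Z'r. \tag{7}$$

The squared distance $|X^{m+1}_l-Y^{m+1}_j|^2$ is a polynomial in $(Z,Z')$. Its bilinear part is $-2(ZSZ_J'^\top)_{lj}$, where the subscript $J$ restricts the rows. Choose $(Z,Z')$ so that distinct polynomials among these finitely many take distinct values. Then
$$ZSZ_J'^\top\in\mathcal A_{m+1}\qquad\text{for all }Z,Z'\in\mathcal A_m. \tag{8}$$

### C.4. The refinement stabilizes

Every $\mathcal A_m$ contains all entrywise functions of $K$. These include the all-ones matrix and $\mathbb I=(1_{l=j})$. Taking $Z'=\mathbb I$ in (8) gives $\mathcal A_mS\subseteq\mathcal A_{m+1}$. The dimensions are nondecreasing, so equality holds for some $m\le|I||J|$.

For this $m$, we have $\mathbb IS^{-1}\in\mathcal A_m$. Using it as $Z'$ gives $\mathcal A_m\subseteq\mathcal A_{m+1}$. Thus $\mathcal A:=\mathcal A_m=\mathcal A_{m+1}=\mathcal AS$, and (8) becomes
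$$ZZ_J'^\top\in\mathcal A\qquad\text{for all }Z,Z'\in\mathcal A. \tag{9}$$

Call $c(l,j)=|X^m_l-Y^m_j|$ the color of a pair. Let $c(l)$ be the multiset of $c(l,j)$ over $j\in J$. Taking one factor in (9) to be all-ones shows that $c(l,j)$ determines $c(l)$ and $c(j)$. Taking $Z=\mathbb I$ shows that it determines $c(j,l)$ when $l\in J$.

The multiset $c(l)$ determines whether $l\in J$, and in that case determines $c(l,l)$. It then determines $y_l$, because $\mathbb IS\in\mathcal A$.

Consider tuples of length at most three that contain at most one distinct test token. Relate two of them when their equality patterns and all their defined colors agree. Properties (E1) and (E2) follow from the previous two paragraphs.

For one distinct token, (E3) is the equality of the multisets $c(l)$. For a pair $(l,j)$ with $j\in J$, apply (9) to indicators of two colors. The number of $j'\in J$ with prescribed $c(l,j')$ and $c(j,j')$ depends only on $c(l,j)$, which supplies the bijection. So the relation is a $2$-equivalence.

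Since $i\not\equiv_2i'$, we conclude that $c(i)\ne c(i')$. Some matrix in $\mathcal A$ has different row sums at $i$ and $i'$. Dividing its columns by $\chi_j$ gives $Z\in\mathcal A$ with $(Z\chi)_i\ne(Z\chi)_{i'}$.

Use a small multiple $\theta Z$ in (7), and follow that segment with the last one. The output at a test token $l$ is $\langle X^m_l,v\rangle+\theta(Z\chi)_l$. For all but one value of $\theta$, it differs between $i$ and $i'$. Lemma C.1 completes the proof of Theorem 4.1(a), and of the converse in (c). ∎

## D. One Step of Internal Learning

### D.1. Second forward pass

Use only MLP sublayers and a linear loss. Train only the matrices $U_\ell$, for one step, with rate $\eta$. Backward induction gives $B^{00}=Q^{00}=0$, so $g^0_\ell=\chi v^0+\beta\sum_{m>\ell}\tilde g^0_m$.

Write $G_\ell=G^{00}_\ell$ and $P_\ell=L^{-1}\sum_{m\le\ell}R_m$. Proposition 2.1 becomes
$$x^1=u^1+\varepsilon A_\ell\big(\phi'(u^0)\odot w\big),\qquad A_\ell=-\eta H^{10}_{\ell-1}+\tfrac\beta\varepsilon P_{\ell-1},$$
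$$R_\ell=A_\ell\odot\mathbb E\,\phi'(x^1)\phi'(u^0)^\top,\qquad f^1=P_L\chi, \tag{10}$$
$$H^{ts}_\ell=K+\beta^2\sum_{m\le\ell}\Phi^{ts}_m+\frac{1_{t=s=1}}{L^2}\sum_{m,m'\le\ell}R_mG_{\max(m,m')}R_{m'}^\top.$$

Take $\phi=\rho\phi_0$, with $\phi_0$ bounded, $\rho\le1$ and $\eta=O(1/\rho)$. Grönwall's inequality gives $R,P=O(\eta\rho^2)$. Hence, uniformly in $L$, $\ell$ and $\alpha$,
$$H^{ts}=K+O(\rho^2),\qquad G=\chi\chi^\top+O(\rho^2),\qquad A=-\eta\big(K+O(\rho^2)\big), \tag{11}$$
the last on columns in $J$.

Let $u\sim\mathcal N(0,K)$ and $w\sim\mathcal N(0,1)$ be independent, and define
$$\Omega_i=-\sum_{j\in J}K_{ij}\chi_j\phi_0'(u_j),\qquad\Theta_i(e)=\mathbb E\big[\phi_0'(u_i+ew\Omega_i)\,\Omega_i\big].$$
For odd $m$, the coefficient of $e^{m-1}$ in $\Theta_i$ is a positive multiple of
$$\Lambda^m_i=\mathbb E\big[\phi_0^{(m)}(u_i)\,\Omega_i^m\big].$$

### D.2. Proof of Theorem 4.1(b)

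A symmetry of the data forces equal predictions, because the law of $E$ and the training rule are rotation invariant.

Conversely, suppose $i,i'$ are not $1$-separable. Append a constant coordinate large enough that all $K_{lj}>0$. Take $\alpha=1$ and $\eta=e/\rho$. By (10) and (11), $f^1_i/\rho\to e\Theta_i(e)$ as $\rho\to0$, uniformly in $L$.

It follows that $\Lambda^m_i=\Lambda^m_{i'}$ for all odd $m$, all choices $\chi_j=\psi(y_j)$, and all real trigonometric sums $\phi_0$. The identity is polynomial in $\phi_0$, so it extends to complex sums.

Put $\phi_0(x)=\sum_{a=0}^mc_ae^{\mathrm i\omega_ax}$. Up to a nonzero constant, the coefficient of $c_0\cdots c_m$ in $\Lambda^m_i$ is
$$\Big(\prod_a\omega_a\Big)\sum_{b=0}^m\omega_b^{m-1}\sum_{\substack{j_b=i\\ j_a\in J\ (a\ne b)}}\Big(\prod_{a\ne b}K_{ij_a}\chi_{j_a}\Big)\exp\Big(-\frac12\sum_{a,a'}\omega_a\omega_{a'}K_{j_aj_{a'}}\Big).$$
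Exponentials of distinct quadratic forms are linearly independent over polynomials, as one sees by restricting to generic lines through the origin. For $m\ge3$, the monomials $\omega_b^{m-1}$ are also independent.

So fix any Gram matrix, and sum $\prod_{a\ge1}K_{ij_a}\chi_{j_a}$ over the tuples $(i,j_1,\dots,j_m)$ that realize it. This sum is the same for $i$ and $i'$.

Number the training tokens $1,\dots,n$. Use the Gram matrix of the tuple that lists $i$, and then lists each token $a$ exactly $2^{a-1}$ times. Its length parameter $m=2^n-1$ is odd and at least three.

Since inputs are distinct, realizations starting at $i'$ correspond to permutations $\pi$ of $J$ with $K_{\pi a,\pi b}=K_{ab}$ and $K_{i',\pi a}=K_{ia}$. Each contributes a common positive factor times
$$\prod_a\psi(y_{\pi a})^{2^{a-1}}.$$
Both sums are polynomials in the values of $\psi$. The sum for $i$ contains the monomial of the identity permutation, so some such $\pi$ gives the same monomial. Uniqueness of binary expansions forces $y_{\pi a}=y_a$ for all $a$.

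Finally, equal Gram matrices give an orthogonal map sending $\xi_a$ to $\xi_{\pi a}$ and $\xi_i$ to $\xi_{i'}$. ∎

### D.3. Proof of Theorem 3.3

A $(k+1)$-equivalence restricts to a $k$-equivalence, so we may assume that $k$ is even. Put $r=k+1$. We adapt the parity construction of Cai et al. (1992).

**The dataset.** Coordinates are the edges of the complete graph on $\{0,\dots,r\}$. Let $S_b$ be the star of $r$ edges at vertex $b$. The tokens are all vectors in $\{0,\pm1\}^d$ whose support is a star. Those on $S_0$ are test tokens, and the others are training tokens. Define $y(\xi)=\sin(\frac\pi2\sum_p\xi_p)$, which is the product of the nonzero entries up to a fixed sign.

**The equivalence.** Relate a tuple to its image under any coordinate sign change $\sigma$ whose product is $+1$ on each training star that supports an entry. Properties (E1) and (E2) are immediate.

For (E3), take a tuple of length at most $r-1$. Two stars share one edge, so any further training star has an edge outside all the entries' supports. Adjust $\sigma$ on that edge to make its product on the star $+1$. Applying these sign changes star by star gives the bijection. Hence all test tokens are $k$-equivalent.

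**The leading term.** Take $\phi_0=\sin$, $\eta=1$ and $\chi_j=-2^{-r}y_j$, and put $e=\varepsilon\rho$. Step-$0$ matrices have zero defect, since they follow entrywise recursions.

The matrices $\Phi^{10}$, $\Phi^{11}$ and $\mathbb E\,\phi'(x^1)\phi'(u^0)^\top$ are $\rho^2$ times expectations for a sine sublayer with coupling $e$. Let $d_\ell$ be the largest defect of $H^{10}_\ell,H^{11}_\ell,P_\ell$. The proof of Lemma B.1 bounds the defects of those three expectations, and of $R_\ell$, by $C\rho^2(d_{\ell-1}+e^k)$. Therefore $d_\ell\le C\rho^2e^k$.

Now expand $R_\ell\chi$ in $e$. Terms of degree below $k$ have defect $O(\rho^2d_{\ell-1})=O(\rho^4e^k)$. The remainder after degree $k$ is $O(\rho^3e^k)$. Evaluating the term of degree $k$ by (11) gives, for test tokens $i,i'$,
$$f^1_i-f^1_{i'}=\rho^{2+k}\varepsilon^k\Big(\frac{\mathbb Ew^k}{k!}\big(\Lambda^r_i-\Lambda^r_{i'}\big)+O(\rho)\Big). \tag{12}$$

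**Nonvanishing.** Write $u_l=\langle\gamma,\xi_l\rangle$ with $\gamma$ standard Gaussian. The average of $y(\xi)\sin\langle\gamma,\xi\rangle$ over the tokens on $S_b$ is $\Psi_b(\gamma)=\prod_{p\in S_b}\sin\gamma_p$. Thus $\Omega_i=\langle\nabla\Psi,\xi_i\rangle$, where $\Psi=\sum_{b\ge1}\Psi_b$.

The average of $y(\xi_i)\Lambda^r_i$ over test tokens is therefore the $r$-th derivative at $\theta=0$ of
$$\mathbb E\,\Psi_0(\gamma+\theta\nabla\Psi)=\mathbb E\prod_{b=1}^rq(\theta\Pi_b).$$
Here $\Pi_b=\prod_{p\in S_b\setminus S_0}\sin\gamma_p$, and $q(\theta)=\mathbb E\sin(\zeta+\theta\cos\zeta)$ for a standard Gaussian $\zeta$. The identity follows by integrating out the coordinates in $S_0$.

We have $q(0)=0$ and $q'(0)>0$. Each edge outside $S_0$ occurs twice in $\prod_b\Pi_b$. So the derivative is $r!\,q'(0)^r\,\mathbb E\prod_b\Pi_b>0$.

Since $y$ averages to zero on the test tokens, $\Lambda^r$ is not constant there. Choose $i,i'$ where it differs, and fix $\rho$ small in (12). ∎

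## E. Intermediate Exponents Miss Triangles

Take the disjoint union of a triangle and a square, with vertices indexing the basis of $\mathbb R^7$. The 28 training inputs are $\pm e_a\pm e_b$ over the edges $ab$, all with the same label. The test inputs are $\xi_i=\sqrt2e_a$ for a vertex of the triangle and $\xi_{i'}=\sqrt2e_{a'}$ for a vertex of the square.

**The test tokens are not $2$-equivalent.** A training token lies on the triangle exactly when it belongs to a triple of training tokens with pairwise inner products $1$. A $2$-equivalence preserves this property. The token $i$ has nonzero inner product with such a token, and $i'$ does not.

**The data are balanced.** Let the *type* of a token be training or test. Relate tokens of equal type, and relate pairs with equal types and equal inner product. Every vertex has degree two, so this is a $1$-equivalence.

Moreover, for every function $F$,
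$$\sum_{j\in J}F(K_{lj})\,\xi_j=\lambda\,\xi_l, \tag{13}$$
where $\lambda$ depends only on $F$ and the type of $l$. Sign changes cancel all coordinates outside the support of $\xi_l$. On the support of a training token, both coordinates give $\lambda=F(2)-F(-2)+2F(1)-2F(-1)$. For a test token, $\lambda=2\sqrt2\,\big(F(\sqrt2)-F(-\sqrt2)\big)$.

**Training preserves the balance.** Let $\gamma$ be the Gaussian vector of the embedding. Let $\mathcal S$ be the space of families $X_l=\lambda\langle\gamma,\xi_l\rangle+Z$. Here $\lambda$ and $Z$ depend only on the type, and $Z$ lies in the span of $v^0$ and the Gaussian of the embedding bias.

For a stream variable $X$, let $D(X)$ be its $L^2$ distance to $\mathcal S$. For matrices, $D$ is the defect of the $1$-equivalence. Covariances within $\mathcal S$ have zero defect. By (13), an $I\times J$ matrix of zero defect maps $\mathcal S$ into itself. Hence, for bounded arguments,
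$$D(\mathbb EXY^\top)\le C\big(D(X)+D(Y)\big),\qquad D(RX)\le C\big(D(R)+D(X)\big).$$

Let $1/2<\alpha<1$ and $\omega=\varepsilon^2+L^{1/2-\alpha}$. By Proposition 2.2, the accumulated Gaussian increments in (2) have norm $O(\beta\sqrt L)=O(\omega)$. The interaction terms of $A$ and $B$ are $O(\beta/\varepsilon)=O(\omega)$.

Induct over passes, using Lemma B.1 with $k=1$. The boundary values obey the two inequalities above, and (2) gives
$$D(h^t_\ell)\le C\omega+\frac CL\sum_{m<\ell}D(h^t_m),\qquad D(g^t_\ell)\le C\omega+\frac CL\sum_{m>\ell}D(g^t_m).$$
Thus $|f^T_i-f^T_{i'}|\le C\omega\to0$ for every recipe. This completes the proof of Theorem 4.1. ∎

## F. Related Work

**Large-depth limits.** Bordelon et al. (2024a) derived Transformer limits by dynamical mean-field theory and found frozen internal weights for $\alpha<1$. Chizat (2025) proved convergence to a locally linearized ODE in the intermediate regime, and our kernel flow is an equation of that kind. Chaintron et al. (2026) identify the $\alpha=1$ limit. Yao et al. (2025) introduced NFD for one-layer blocks. Yao et al. (2026) give equations like those of Proposition 2.1, with depth-uniform bounds after one update. Zhou and Bordelon (2026) retain both diversity and internal learning by changing the network shape or the initialization. These works describe the limits. We know of no earlier characterization of what the limits can distinguish.

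**Limitations of feature learning.** Abbe and Boix-Adsera (2022) derive lower bounds from the symmetries of gradient descent. Tomàs Bernal et al. (2026) show that symmetric training sets can obstruct recursive feature machines. Abedsoltan et al. (2026) separate regularized machines of this kind from MLPs whose neurons specialize. Our ceiling also applies to inputs that no symmetry relates.

**Weisfeiler–Leman expressivity.** Comparing neural architectures with these tests originates in graph learning (Xu et al., 2019; Morris et al., 2019). Maron et al. (2019) reach 2-WL through matrix products, and Geerts and Reutter (2022) obtain upper bounds by counting indices. We borrow both ideas. In those works the graph is the input of a forward pass. Here the graph is the dataset, and the computation is training from random initialization. The identities (5) are those behind random Fourier features (Rahimi and Recht, 2007).
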